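\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\si{\sigma}
\def\ep{\varepsilon}
\def\E{{\rm E}}
\def\Re{\mathbb{R}}

\title{Student's $t$ Intervals Are Admissible for One Area but Not for Two:\\
Interval Estimation Shrinking Both Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small area methods shrinking both means and variances aim to give intervals which are shorter than Student's $t$ intervals and cover at least as often.
Their justification usually rests on a prior distribution or on a large number of areas.
In this paper, we determine how many areas are needed for such an improvement to hold at every value of the means and variances.
The answer is two.
A single $t$ interval cannot be improved in coverage probability and expected length, which settles a problem left open by Leeb and Kabaila (2017).
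For two areas, with any sample sizes of at least two and any confidence level, we construct intervals having larger average coverage probability and smaller total expected length everywhere.
When length is measured in units of the standard errors, neither moving the centers alone nor pooling the sample variances alone can do this.
The gain can be arbitrarily large.
For two samples of size $n$ and level $1-\alpha$, dominating intervals in closed form have expected length of order $\alpha^{-1/n}$ as $\alpha\to0$, against $\alpha^{-1/(n-1)}$ for the $t$ intervals, and this order is optimal.
\end{abstract}

\section{Introduction}

When the sample in an area is too small to estimate its mean well, it is also too small to estimate the sampling variance well.
For this reason, You and Chapman (2006) and later authors base the model of Fay and Herriot (1979) on the sampling distributions
\begin{equation}\label{model}
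X_i\sim N(\theta_i,\si_i^2),\qquad V_i=(n_i-1)S_i^2\sim\si_i^2\chi^2_{n_i-1},\qquad i=1,\ldots,m,
\end{equation}
where all variables are independent and $n_i\geq2$.
The direct interval for $\theta_i$ is Student's interval $X_i\pm t_{n_i-1}(\alpha/2)S_i$.

Hwang, Qiu and Zhao (2009) and Dass, Maiti, Ren and Sinha (2012) proposed empirical Bayes intervals which shrink both $X_i$ and $S_i^2$.
Sugasawa, Tamae and Kubokawa (2017), whose paper is our starting point, gave a hierarchical Bayes version.
In their simulations, its coverage averaged over the areas is close to the nominal level, while that of a method not shrinking the variances is too low.
Other work relaxes the prior assumptions and obtains guarantees as $m\to\infty$.
See Armstrong, Koles\'ar and Plagborg-M{\o}ller (2022), Ignatiadis and Sen (2025), Kim and Sen (2026) and Zhao and Sugasawa (2026).
Yu and Hoff (2018) keep exact coverage in every area and reduce the length on average under a hierarchical model.
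These results leave a basic question.
Can borrowing strength beat the $t$ intervals in both coverage and length for \emph{all} means and variances, and how many areas does it take?

The classical theory suggests three.
With a known variance, the usual confidence set for a normal mean is admissible in dimensions one and two (Joshi, 1969) and inadmissible in higher dimensions (Brown, 1966; Joshi, 1967).
With an unknown variance, even one interval has not been fully understood.
Extending Kabaila, Giri and Leeb (2010), Leeb and Kabaila (2017) proved that the $t$ interval is admissible when expected lengths are compared conditionally on the sample variance.
They asked whether this remains true for the ordinary expected length, which is strong admissibility in the sense of Joshi (1969); see Remark 3.5 of the arXiv version of their paper.
We know of no later solution.

We prove that \emph{the $t$ intervals are admissible if and only if $m=1$}.
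The first half answers the question of Leeb and Kabaila in the generality in which they posed it, namely for one or two regression coefficients.
The second half is a Stein phenomenon which starts at two areas and needs no prior guess of the means.
Both halves come from one fact: the length of an interval at one value of the variance is exchanged for coverage at a specific larger value.

Several ideas are borrowed.
The admissibility proof uses the method of Blyth (1951), the expression of length as an integrated probability due to Pratt (1961), and a comparison of two variances of the kind used for tests by Lehmann and Stein (1948).
The use of the means to reduce a scale estimate is due to Stein (1964), and the related conditional behavior of the $t$ interval was found by Buehler and Feddersen (1963) and Brown (1967).
Domination by a small and slowly varying perturbation goes back to Stein (1956) and Brown (1966).
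A threshold of two was found by Berger (1980) in point estimation of gamma scale parameters under non-invariant losses.

Section \ref{sec:main} gives the criteria and the main theorems.
Section \ref{sec:size} studies how large the improvement can be and gives an example at the 95\% level.
Section \ref{sec:conc} contains concluding remarks, and the theorems are proved in the Appendix.

\section{Intervals shrinking both means and variances}\label{sec:main}

\subsection{Model settings and the case of one area}

Under (\ref{model}), define
$$
\nu_i=n_i-1,\qquad k_i=\frac{t_{\nu_i}(\alpha/2)}{\sqrt{\nu_i}},\qquad \rho_i=\sqrt{1+k_i^2},\qquad w_i=\frac{1}{\sqrt{2\pi}\,\rho_i^{n_i}},
$$
so that the $t$ interval is $X_i\pm k_i\sqrt{V_i}$.
Let $C_1,\ldots,C_m$ be closed intervals whose endpoints are measurable functions of all the data.
We evaluate them by the coverage probabilities and standardized expected lengths
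$$
P_i=\Pr(\theta_i\in C_i),\qquad L_i=w_i\,\E|C_i|/\si_i,
$$
calculated with all $\theta_j$ and $\si_j$ fixed.
Let $\Delta P_i$ and $\Delta L_i$ be these quantities minus their values for the $t$ interval.
We say that $(C_1,\ldots,C_m)$ \emph{dominates} the $t$ intervals if
\begin{equation}\label{dom}
\sum_{i=1}^m\Delta P_i\geq0\quad\text{and}\quad\sum_{i=1}^m\Delta L_i\leq0\qquad\text{at every parameter value},
\end{equation}
with one strict inequality somewhere.
The $t$ intervals are \emph{admissible} if nothing dominates them.
The first inequality says that the average coverage probability is at least $1-\alpha$.

For equal sample sizes the weights $w_i$ play no role, and the second inequality says that the ratio of expected length to that of the $t$ interval averages at most one.
For unequal sizes, the weights exclude a trivial improvement.
Indeed, for the interval $X_i\pm k\sqrt{V_i}$, both $P_i$ and $L_i$ have derivative
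$$
\kappa_i=2w_i\,\E\big[\sqrt{V_i}/\si_i\big]
$$
at $k=k_i$; see (\ref{tilt}).
With weights not proportional to $w_i$, one could dominate by changing two confidence levels.

We treat one area in a more general form.
Let $X\sim N_p(\theta,\si^2I)$, $Y\sim N_q(\gamma,\si^2I)$ and $V\sim\si^2\chi_\nu^2$ be independent, where $q\geq0$ and $\nu\geq1$.
This is the canonical form of a linear model with $p$ coefficients of interest and $q$ nuisance coefficients.
A possibly randomized confidence set is a measurable function $\phi(x,y,v,u)\in[0,1]$, the probability of including the point $u$.
Its volume is $\int\phi\,du$.
The usual set is $\phi_0=1\{\|x-u\|^2\leq k^2v\}$, where $k>0$.
Put $\rho=\sqrt{1+k^2}$ and $w=(2\pi)^{-p/2}\rho^{-p-\nu}$.

\begin{thm}\label{thm:one}
Let $p=1$ or $2$.
Suppose that, for all $(\theta,\gamma)$, the expected volume of $\phi$ is at most that of $\phi_0$ when $\si=1$, and the coverage probability of $\phi$ is at least that of $\phi_0$ when $\si=\rho$.
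Then $\phi=\phi_0$ almost everywhere.
In particular, Student's $t$ interval and the usual confidence ellipse for two regression coefficients are strongly admissible.
\end{thm}

Only two values of the variance are needed, for the following reason.
Let $f_\si(z,v)$ be the density of $(X-\theta,V)$ and $f_\si(v)$ that of $V$.
Direct calculation gives
\begin{equation}\label{key}
f_{\rho\si}(x-u,v)=w\si^{-p}f_\si(v)\,e^{\Lambda},\qquad
\Lambda=\frac{k^2v-\|x-u\|^2}{2\rho^2\si^2}.
\end{equation}
The left side measures the coverage gained at scale $\rho\si$ by including $u$, and $w\si^{-p}f_\si(v)$ measures the volume paid at scale $\si$.
The usual set includes $u$ exactly when the gain is at least the cost.

\subsection{Improved intervals for two areas}

Let $m=2$, $\nu=\min(\nu_1,\nu_2)$ and $\beta=\{1+1/\min(\rho_1,\rho_2)\}/2<1$.
For a constant $A\geq1$, put $\ep=A^{-3}$ and
\begin{gather*}
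\psi(z)=\frac1{1+z^2},\qquad g_i(z)=\arctan z-\arctan\frac z{\rho_i},\\
H(s,s')=\frac{s^2}{s^2+s'^2},\qquad G(x,s,s')=\psi\Big(\frac{x}{As}\Big)H(s,s').
\end{gather*}
To define the interval for area $i$, let $j$ be the other area and write
$$
x=X_i-X_j,\qquad s=B\sqrt{V_i}/w_i,\qquad s'=B'\sqrt{V_j}/w_j.
$$
Here $B,B'>0$ are independent, with beta distributions $B^2\sim Be(\nu/2,(\nu_i+1-\nu)/2)$ and $B'^2\sim Be(\nu/2,(\nu_j-\nu)/2)$, and $B'=1$ if $\nu_j=\nu$.
Let $\E_B$ denote integration over $(B,B')$ with the data fixed.
We propose the non-randomized intervals
\begin{equation}\label{new}
\begin{split}
C_i&=X_i+a_i\sqrt{V_i}\ \pm\ (k_i+b_i)\sqrt{V_i},\\
a_i&=-\frac{\ep A}{\kappa_ik_i\sqrt{V_i}}\,\E_B\Big[s\,g_i\Big(\frac x{As}\Big)H(s,s')\Big],\\
b_i&=\frac{\ep}{\kappa_i}\,\E_B\big[\beta G(x,s',s)-G(x,s,s')\big].
\end{split}
\end{equation}
The terms $a_i$ move the two centers toward each other.
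When the estimated variances are very different, the terms $b_i$ shorten the interval with the larger variance and lengthen the other.
The procedure is equivariant under a common change of origin and unit.

\begin{thm}\label{thm:two}
Let $n_1,n_2\geq2$ and $0<\alpha<1$.
If $A$ is sufficiently large, depending only on $(n_1,n_2,\alpha)$, then the intervals (\ref{new}) satisfy the following at every $(\theta_1,\theta_2,\si_1,\si_2)$.\\
{\rm (a)}\ \ $(P_1+P_2)/2>1-\alpha$.\\
{\rm (b)}\ \ Both $L_1+L_2$ and $\E|C_1|+\E|C_2|$ are strictly smaller than for the $t$ intervals.
\end{thm}

For $m>2$ we apply (\ref{new}) to any fixed disjoint pairs of areas.
Theorems \ref{thm:one} and \ref{thm:two} therefore show that the $t$ intervals are admissible if and only if $m=1$.

When $n_1=n_2$, the procedure is symmetric in the two areas.
Hence, under every exchangeable prior for the pairs $(\theta_i,\si_i)$ with $\E\si_i<\infty$, \emph{each} interval has coverage above $1-\alpha$ in the sense of Morris (1983) and a smaller expected length than the $t$ interval.
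This includes the intercept-only model of Sugasawa, et al.\ (2017) with their recommended constants, for all values of its hyperparameters.

The identity (\ref{key}) also explains the construction.
Suppose that $\si_1$ is much larger than $\si_2$.
The first interval is shortened when $X_1$ falls in a window around $X_2$ of width proportional to $\si_1$.
The saving in $L_1$, integrated over $\theta_1$, is then proportional to $\si_1$.
By (\ref{key}), the integrated loss of coverage is, to first order, the saving at scale $\si_1/\rho_1$, which is smaller by the factor $\rho_1$.
Moving the center makes this true at each $\theta_1$.
The second area can buy coverage back at the rate of one for one, and a surplus remains.

The next result shows that simpler devices fail.

\begin{thm}\label{thm:both}
Let $m=2$ and suppose that (\ref{dom}) holds.
Then $C_1$ and $C_2$ equal the $t$ intervals almost everywhere under any one of the following conditions.\\
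{\rm (a)}\ \ $\Delta L_1\leq0$ and $\Delta L_2\leq0$ everywhere, as is the case when only the centers are moved.\\
{\rm (b)}\ \ $C_i-X_i$ depends only on $(V_1,V_2)$ for $i=1,2$, as is the case when only the sample variances are pooled.\\
{\rm (c)}\ \ $\Delta P_1\geq0$ and $\Delta P_2\geq0$ everywhere.
\end{thm}

Thus a dominating procedure must both use the means and alter the scale estimates.
By part (c), averaging the coverage over the two areas cannot be avoided.

\section{Size of the improvement}\label{sec:size}

\subsection{High confidence levels}

The perturbation (\ref{new}) works at every level, but it is small.
We now show that the gain from a second area can be arbitrarily large.
Let $n_1=n_2=n$, write $k=k_1=k_2$, and define
$$
Q^2=V_1+V_2+(X_1-X_2)^2,\qquad I_i=1\{(X_1-X_2)^2\leq V_i-V_j\}.
$$
Consider
\begin{equation}\label{simple}
C_i=X_i\pm\min\big\{(1+I_j/4)\,k\sqrt{V_i},\ KQ\big\},\qquad K=c_n\alpha^{-1/n}.
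\end{equation}
The statistic $Q^2$ adds a squared residual of the means to the sums of squares.
The same occurs in the estimator of Stein (1964) and in the full conditional mean of $\si_i^2$ in Sugasawa, et al.\ (2017).

\begin{thm}\label{thm:rate}
For each $n\geq2$, there are $c_n>0$ and $\alpha_n>0$ such that the following hold for $\alpha<\alpha_n$.\\
{\rm (a)}\ \ The intervals (\ref{simple}) satisfy both inequalities in (\ref{dom}) strictly at every parameter value.
Their total length is at most that of the $t$ intervals in every sample, and
$$
\E|C_i|\leq2c_n\alpha^{-1/n}\big\{n(\si_1^2+\si_2^2)+(\theta_1-\theta_2)^2\big\}^{1/2}.
$$
{\rm (b)}\ \ Any two intervals with average coverage at least $1-\alpha$ everywhere satisfy, at every parameter value,
$$
\E|C_i|\geq\frac{\si_i}2\big\{(8e^{2n+1}\alpha)^{-1/n}-1\big\}.
$$
\end{thm}

The $t$ interval has expected length of exact order $\alpha^{-1/(n-1)}$.
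Hence the ratio of the expected length of (\ref{simple}) to that of the $t$ interval tends to zero as $\alpha\to0$, at every parameter value.
In this sense a second area, with an unrelated mean and variance, is worth exactly one degree of freedom.

\subsection{An example at the 95\% level}

Domination can be checked by hand when $n_1=n_2=2$ and $\alpha=0.05$, so that $k=12.706\ldots$.
Here we use fixed guesses of the two means, taken as zero after translation.
Let $J_i=1\{|X_i|\leq S_i\}$ and
\begin{equation}\label{ex}
C_i=X_i\pm(3/4)^{J_i}(7/6)^{J_j}\,kS_i.
\end{equation}
We show that these intervals dominate the $t$ intervals, however wrong the guesses are.

Put $p_i=\E J_i$.
Since $J_i$ increases in $S_i$, we have $\E[S_iJ_i]\geq p_i\E S_i$.
The ratio of $\E|C_i|$ to the expected length of the $t$ interval is thus at most $1-p_i/4+p_j/6$, and the two ratios average less than one.

For the coverage, let $\mu=|\theta_i|/\si_i$ and $\xi=(X_i-\theta_i)/S_i$.
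The inequality $4\Phi(z)\Phi(-z)\geq e^{-2z^2/\pi}$ of P\'olya (1949) gives
$$
p_i=2\Phi(\mu/\sqrt2)\Phi(-\mu/\sqrt2)\geq e^{-\mu^2/\pi}/2.
$$
Given $\xi$, the variable $(1+\xi^2)S_i^2/\si_i^2$ is $\chi_2^2$.
Hence, for $u\geq9.5$,
\begin{align*}
\Pr\big(J_i=1\,\big|\,|\xi|=u\big)
&=\frac12\exp\Big\{-\frac{(1+u^2)\mu^2}{2(u+1)^2}\Big\}-\frac12\exp\Big\{-\frac{(1+u^2)\mu^2}{2(u-1)^2}\Big\}\\
&\leq p_i\big(e^{-0.095\mu^2}-e^{-0.314\mu^2}\big)\leq0.42\,p_i.
\end{align*}
The variable $\xi$ is standard Cauchy.
With $c_0=2/(\pi k)$, this gives $\Pr(3c/4<|\xi|\leq c)\leq c_0/3$ for $c\geq k$, and $\Pr(k<|\xi|\leq7k/6)\geq c_0/\{7(1+k^{-2})\}>0.141c_0$.
Since $3k/4>9.5$, conditioning on $J_j$ yields $\Delta P_i\geq c_0(0.141p_j-0.14p_i)$, and the sum over $i$ is positive.

When the guesses are correct, each length ratio equals $\{1-1/(4\sqrt2)\}\cdot13/12$, or about $0.89$.

\section{Concluding remarks}\label{sec:conc}

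One $t$ interval is admissible, and two are not.
This gives shrinkage of both means and variances a justification which needs neither a linking model nor many areas.
The improvement is in average coverage and total length, and Theorem \ref{thm:both} shows that for two areas neither criterion can be imposed area by area.
We have not evaluated the constants $A$, $c_n$ and $\alpha_n$, and we do not claim that our intervals are themselves admissible.
It remains open whether the credible intervals of some hierarchical model dominate the $t$ intervals.

\vspace{1cm}
\begin{center}{\bf Appendix}\end{center}

The letters $c$ and $C$ without an area index denote positive constants which may change from line to line.
Theorems \ref{thm:one} and \ref{thm:both} rest on the following lemma.

Let $1\leq p\leq d\leq2$, let $\theta\in\Re^d$, and let $\vartheta$ be its first $p$ coordinates.
We observe independent $X\sim N_p(\vartheta,\si^2I)$ and $V\sim\si^2\chi^2_\nu$.
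If $p<d$, we also observe independent data whose density is positive and depends only on the last coordinate of $\theta$.
For a confidence set $\phi$ for $\vartheta$, let $P(\theta,\si)$ be its coverage probability and $L(\theta,\si)$ be $w\si^{-p}$ times its expected volume.
The symbol $\Delta$ denotes the difference from $\phi_0$.

\begin{lem}\label{lem:blyth}
There are positive, integrable, radial functions $\pi_1,\pi_2,\ldots$ on $\Re^d$, depending only on $d$, with the following property.
For every $\si>0$ and every $\phi$ with $L(\cdot,\si)$ bounded,
$$
\liminf_{\ell\to\infty}\int\{\Delta L(\theta,\si)-\Delta P(\theta,\rho\si)\}\pi_\ell(\theta)\,d\theta\geq0,
$$
and the inequality is strict unless $\phi=\phi_0$ almost everywhere.
\end{lem}

\noindent{\bf Proof.}\ \
Let $\pi$ be positive and integrable.
In $\int L(\theta',\si)\pi(\theta')d\theta'$, write the volume as an integral over $u$, apply (\ref{key}), and rename $u$ as $\vartheta$.
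The $N_p(\vartheta',\si^2I)$ density at $x$ is, as a function of $\vartheta'$, the $N_p(x,\si^2I)$ density.
Fubini's theorem therefore gives
\begin{equation}\label{rep}
\int\{\Delta L(\theta,\si)-\Delta P(\theta,\rho\si)\}\pi(\theta)d\theta
=\int\E\big[(\phi-\phi_0)\{e^{-\Lambda}\pi(\theta')-\pi(\theta)\}\big]d\theta.
\end{equation}
On the right side, $\phi$ and $\phi_0$ are evaluated at $u=\vartheta$, and
$$
X=\vartheta+\rho\si Z,\qquad V=\rho^2\si^2r^2,\qquad\Lambda=(k^2r^2-\|Z\|^2)/2.
$$
The point $\theta'$ is $\theta$ with $\vartheta$ replaced by $X+\si Z'$.
The variables $Z,Z'\sim N_p(0,I)$ and $r\sim\chi_\nu$ are independent.

We have $\phi-\phi_0\in[-1,0]$ when $\Lambda\geq0$, and $\phi-\phi_0\in[0,1]$ otherwise.
Hence the integrand in (\ref{rep}) can be negative only if $\Lambda$ lies between $0$ and $\log\{\pi(\theta')/\pi(\theta)\}$, and its negative part is at most
\begin{equation}\label{neg}
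|\pi(\theta')-\pi(\theta)|\ 1\big\{|\Lambda|\leq|\log\pi(\theta')-\log\pi(\theta)|\big\}.
\end{equation}

For $t=e+\|\theta\|$ and $\eta_1,\eta_2,\eta_3\in(0,1/3]$, take
$$
\pi(\theta)=(\log t)^{-\eta_1}t^{-\eta_2}e^{-\eta_3t},\qquad
\delta(t)=-\frac{d\log\pi}{dt}=\frac{\eta_1}{t\log t}+\frac{\eta_2}t+\eta_3\leq1.
$$
Let $W=1+\|Z\|+\|Z'\|$, so that $\|\theta'-\theta\|\leq CW$.
Since $\delta(t')\leq(1+|t'-t|)^2\delta(t)$ for $t,t'\geq e$, we get
$$
|\log\pi(\theta')-\log\pi(\theta)|\leq C\min\{W,\delta W^3\},\qquad\delta=\delta(t).
$$
Also $2|\Lambda|\geq\|Z\|\cdot\big|kr-\|Z\|\big|$, and $r$ has a bounded density.
Thus $\Pr(|\Lambda|\leq y\mid Z,Z')\leq C\min(1,y/\|Z\|)$, and the expectation of (\ref{neg}) is at most
$$
C\pi(\theta)\,\delta\,\E\big[W^6e^{CW}\min(1,\delta/\|Z\|)\big]\leq C\pi(\theta)\,\delta^2\log(e/\delta).
$$
If $\delta_1,\delta_2,\delta_3$ are the three terms of $\delta$, then $\delta^2\log(e/\delta)\leq3\sum_j\delta_j^2\log(e/\delta_j)$.
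Since $d\leq2$, the radial volume element is at most $Ct\,dt$.
Using $y=\log t$ for the first two terms, we bound the integral over $\theta$ by a constant times
\begin{align*}
&\eta_1^2\log\frac e{\eta_1}\int_1^\infty y^{-1-\eta_1}dy
+\eta_2^2\log\frac e{\eta_2}\int_1^\infty y^{1-\eta_1}e^{-\eta_2y}dy\\
&\qquad+\eta_3^2\log\frac e{\eta_3}\int_e^\infty t^{1-\eta_2}e^{-\eta_3t}dt
\ \leq\ \eta_1\log\frac e{\eta_1}+\eta_2^{\eta_1}\log\frac e{\eta_2}+\eta_3^{\eta_2}\log\frac e{\eta_3}.
\end{align*}
Choose $\eta_1$, then $\eta_2$, then $\eta_3$, all below $1/\ell$, so that this bound is below $1/\ell$.
This defines $\pi_\ell$, and $\pi_\ell\to1$ pointwise.
The negative part in (\ref{rep}) has integral tending to zero.
By Fatou's lemma for the positive part, the lower limit of (\ref{rep}) is at least $\int\E[|\phi-\phi_0|\,|1-e^{-\Lambda}|]d\theta$.
This is positive unless $\phi=\phi_0$ almost everywhere. \hfill$\square$

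\bigskip
\noindent{\bf Proof of Theorem \ref{thm:one}.}\ \
Let $\bar\phi(x,v,u)$ be the average of $\phi(x,y,v,u)$ over $y\sim N_q(0,\rho^2I)$.
This is the distribution of $Y$ when $\si=\rho$ and $\gamma=0$.
It is also the distribution of $Y$ when $\si=1$ and $\gamma\sim N_q(0,k^2I)$.
Hence $\bar\phi$ satisfies $\Delta L(\theta,1)\leq0\leq\Delta P(\theta,\rho)$ for all $\theta$.
Lemma \ref{lem:blyth} with $d=p$ gives $\bar\phi=\phi_0$ almost everywhere.
Since $\phi_0$ takes only the values $0$ and $1$, it follows that $\phi=\phi_0$ almost everywhere. \hfill$\square$

\bigskip
For Theorem \ref{thm:two} we need an expansion for one area, whose index we omit.
Write $r=\sqrt V/\si$.
Let $r_*\sim\chi_{n}$, let $\xi_1$ be uniform on $\{-k,k\}$, and let $\xi_2$ be uniform on $(-k,k)$, independently of each other and of the data.
Put $V^*=\si^2r_*^2$ and $V^\dagger=V^*/\rho^2$.
Comparing densities shows that, for bounded $F$,
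\begin{equation}\label{tilt}
2w\,\E[rF(V)]=\kappa\,\E F(V^*),\qquad 2\,\E[r\Phi'(kr)F(V)]=\kappa\,\E F(V^\dagger).
\end{equation}

\begin{lem}\label{lem:exp}
Let $a(z,v)$ and $b(z,v)$ be absolutely continuous in $z$, with
$$
|a|+|b|+\sqrt v\,(|a_z|+|b_z|)\leq M(z,v)\leq\min(1,k)/2.
$$
These functions may also depend on the data of the other area.
For the interval $X+a\sqrt V\pm(k+b)\sqrt V$, with $a$ and $b$ evaluated at $(X,V)$, we have $\Delta L=\kappa\,\E\,b(X,V^*)$ and
$$
\Big|\Delta P-\kappa\,\E\Big[b(\theta+\xi_1\sqrt{V^\dagger},V^\dagger)-k\sqrt{V^\dagger}\,a_z(\theta+\xi_2\sqrt{V^\dagger},V^\dagger)\Big]\Big|\leq\E[(r+r^2)h^2],
$$
where $h=\sup\{M(z,V):|z-\theta|\leq2k\sqrt V\}$.
\end{lem}

\noindent{\bf Proof.}\ \
The formula for $\Delta L$ follows from (\ref{tilt}).
Condition on $V$ and on the other area.
Let $\xi=(X-\theta)/\sqrt V$ and $u_\pm(\xi)=(b\mp a)(\theta+\xi\sqrt V,V)$.
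The interval covers $\theta$ if and only if $-k-u_-(\xi)\leq\xi\leq k+u_+(\xi)$.
Since $u_\pm$ are contractions, this is equivalent to $-k-d_-\leq\xi\leq k+d_+$, where $d_\pm=u_\pm(\pm(k+d_\pm))$.
We have $|d_\pm|\leq k/2$, hence $|d_\pm|\leq h$ and $|d_\pm-u_\pm(\pm k)|\leq h^2$.
The conditional coverage probability is $\Phi(r(k+d_+))+\Phi(r(k+d_-))-1$.
By Taylor's theorem, it differs from
$$
2\Phi(rk)-1+r\Phi'(rk)\{u_+(k)+u_-(-k)\}
$$
by at most $(r+r^2)h^2$.
Write the difference of the two values of $a$ as an integral of $a_z$, take expectations, and apply (\ref{tilt}). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:two}.}\ \
Let $\tau_i=\si_i/w_i$ and $\mu=\theta_1-\theta_2$.
By equivariance, we may assume $\max(\tau_1,\tau_2)=1$, so that $\si_1,\si_2\leq1$.
Constants depend only on $(n_1,n_2,\alpha)$.
For all $s>0$, $\zeta\in\Re$ and $A\geq1$,
\begin{equation}\label{peetre}
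\psi\Big(\frac{\mu+\zeta}{As}\Big)\leq2(1+s^2+\zeta^2)\,\psi(\mu/A).
\end{equation}
This follows by writing $\mu/A=sz-\zeta/A$, where $z$ is the argument on the left.

We first check the condition of Lemma \ref{lem:exp}.
We have
\begin{equation}\label{g}
g_i'(z)-\psi(z)=-\rho_i^{-1}\psi(z/\rho_i),\qquad g_i^2+|g_i'|+|g_i''|+|\psi'|\leq C\psi.
\end{equation}
Let $\bar s=\sqrt{V_1}/w_1+\sqrt{V_2}/w_2$, which bounds $s$ and $s'$.
By (\ref{g}), each of $|a_i|$, $|b_i|$ and $\sqrt{V_i}|\partial a_i/\partial x|$ is at most
\begin{equation}\label{M}
M=C\ep A\,\psi\big(x/(A\bar s)\big)^{1/2}.
\end{equation}
For the remaining derivative, put $u=w_ix/(A\sqrt{V_i})$ and $u'=w_is'/\sqrt{V_i}$.
Then
$$
\sqrt{V_i}\,\Big|\frac{\partial b_i}{\partial x}\Big|\leq\frac{C\ep}A\,\E_B\Big[\frac{|u|}{B^2+u^2}+\psi\Big(\frac x{As'}\Big)\frac{u'}{B^2+u'^2}\Big].
$$
The density of $B$ is bounded on $(0,1/2]$, so $\E[|y|/(B^2+y^2)]\leq C\psi(y)^{1/2}$ for every fixed $y$.
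As $B$ is independent of $u'$, this derivative is also bounded by (\ref{M}).
Since $\ep A=A^{-2}$, Lemma \ref{lem:exp} applies for large $A$.
By (\ref{peetre}), its remainder is at most
\begin{equation}\label{rem}
C\ep^2A^2\psi(\mu/A)=CA^{-1}\ep\,\psi(\mu/A).
\end{equation}

We next prove part (b).
When $V_i$ is replaced by $V_i^*$, we have $s=\tau_iR$ and $s'=\tau_jR'$, where $R=Br_*$ and $R'=B'\sqrt{V_j}/\si_j$.
By the choice of $B$ and $B'$, these are independent $\chi_\nu$ variables, independent of $(X_1,X_2)$.
Hence
$$
\Delta L_i=\ep(\beta\Psi_j-\Psi_i),\qquad\Psi_i=\E\,G(X_1-X_2,\tau_iR,\tau_jR')>0.
$$
It follows that $\Delta L_1+\Delta L_2=-\ep(1-\beta)(\Psi_1+\Psi_2)<0$.
The change in $\E|C_1|+\E|C_2|$ is
$$
\tau_1\Delta L_1+\tau_2\Delta L_2<-\ep(\tau_1-\tau_2)(\Psi_1-\Psi_2)\leq0,
$$
because $G(x,s,s')$ increases in $s$ and decreases in $s'$.

We turn to part (a).
When $V_i$ is replaced by $V_i^\dagger$, we have $s=\tau_iR/\rho_i$ and $s'=\tau_jR'$.
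The main term for $\Delta P_i$ in Lemma \ref{lem:exp} is
\begin{equation}\label{mainterm}
\ep\,\E\Big[\beta\psi\Big(\frac{x_1}{As'}\Big)H(s',s)-\psi\Big(\frac{x_1}{As}\Big)H(s,s')+g_i'\Big(\frac{x_2}{As}\Big)H(s,s')\Big],
\end{equation}
where $x_l=\theta_i+\xi_l(V_i^\dagger)^{1/2}-X_j$.
Each of the three terms has the form
$$
F\Big(\frac{\mu+\zeta}{A\tau T}\Big)H(\tau T,\tau'T'),\qquad|\zeta|\leq W.
$$
Here $F$ is even, $|F|+|F'|\leq C\psi$, and $(\tau,\tau')$ is a permutation of $(\tau_1,\tau_2)$.
The positive variables $(T,T',W)$ have finite second moments and a distribution free of $A$ and of the parameters.

We show that $\zeta$ may be replaced by zero.
Since $\log\psi$ is Lipschitz,
$$
|F(z)-F(z')|\leq C\{\psi(z)+\psi(z')\}\min(1,|z-z'|).
$$
Since $\tau=1$ or $\tau'=1$, we also have $H(\tau T,\tau'T')\leq\min\{1,\tau(1+T/T')\}$.
By these bounds and (\ref{peetre}), the replacement changes the expectation by at most
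$$
C\psi(\mu/A)\,\E\Big[(1+T^2+W^2)\min\Big\{1,\frac{W(1+T/T')}{AT}\Big\}\Big].
$$
The last expectation is free of the parameters, and it tends to zero as $A\to\infty$ by dominated convergence.

After the replacement, (\ref{g}) turns (\ref{mainterm}) into
$$
\ep\,\E\Big[\beta\psi\Big(\frac\mu{A\tau_jR'}\Big)H(s',s)-\frac1{\rho_i}\psi\Big(\frac\mu{A\tau_iR}\Big)H(s,s')\Big]
\geq\ep\big(\beta\Psi_j^0-\rho_i^{-1}\Psi_i^0\big),
$$
where $\Psi_i^0=\E\,G(\mu,\tau_iR,\tau_jR')$.
The inequality uses $s\leq\tau_iR$ and the monotonicity of $H$.
Since $\beta-\rho_i^{-1}\geq1-\beta$, summing over $i$ and using (\ref{rem}) gives
$$
\Delta P_1+\Delta P_2\geq\ep\big\{(1-\beta)(\Psi_1^0+\Psi_2^0)-o(1)\psi(\mu/A)\big\},
$$
uniformly in the parameters.
For an area with $\tau_i=1$,
$$
\Psi_i^0\geq\psi(\mu/A)\,\E[\min(1,R^2)H(R,R')]=c\,\psi(\mu/A).
$$
Hence $\Delta P_1+\Delta P_2>0$ everywhere once $A$ is large. \hfill$\square$

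\bigskip
\noindent{\bf Proof of Theorem \ref{thm:both}.}\ \
By (\ref{dom}), each $L_i$ is bounded.
For parts (a) and (c), apply Lemma \ref{lem:blyth} to each area $i$ with $p=1$ and $d=2$, fixing $\si_j=1$ in the other area.
In part (a), take $\si=1/\rho_i$.
Then both coverage terms are evaluated at $(\si_1,\si_2)=(1,1)$, and both length terms are nonpositive.
In part (c), take $\si=1$.
Then both length terms are evaluated at $(1,1)$, and both coverage terms are nonnegative.
In either case, the sum of the two integrals in the lemma is nonpositive for every $\ell$, and the conclusion follows.

In part (b), $P_i$ and $L_i$ depend only on $(\si_1,\si_2)$.
For each integer $y$, define $c_y=\Delta P_2(\rho_1^y,\rho_2^{1-y})$ and
$$
D_1(y)=\Delta L_1(\rho_1^y,\rho_2^{-y})-\Delta P_1(\rho_1^{y+1},\rho_2^{-y}),\qquad
D_2(y)=\Delta L_2(\rho_1^y,\rho_2^{-y})-c_y.
$$
Let $\phi$ and $\phi_0$ indicate coverage by $C_i$ and by the $t$ interval.
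Integrating (\ref{key}) gives $D_i(y)=\E[|\phi-\phi_0|\,|1-e^{-\Lambda}|]\geq0$, where the expectation is at the point at which $\Delta P_i$ is evaluated.
By (\ref{dom}),
$$
D_1(y)+D_2(y)\leq c_{y+1}-c_y.
$$
Thus $c_y$ is nondecreasing and bounded, and $D_2(y)\to0$ as $y\to\pm\infty$.
For every $\eta>0$,
$$
|c_y|\leq\Pr(|1-e^{-\Lambda}|\leq\eta)+D_2(y)/\eta,
$$
and $\Lambda$ has a continuous distribution free of $y$.
Hence $c_y\to0$ in both directions.
By monotonicity $c_y=0$ for all $y$, so $D_1(0)=D_2(0)=0$, which gives the conclusion. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:rate}.}\ \
We begin with part (a), where constants depend only on $n$.
Write $X_i=\theta_i+\si_iZ_i$, $V_i=\si_i^2r_i^2$ and $\xi=Z_2/r_2$.
The tail of the $t$ distribution gives $k\sim c\alpha^{-1/(n-1)}$ and $\Pr(k<|\xi|\leq5k/4)/\alpha\to1-(4/5)^{n-1}$.
Hence, for any fixed $c_n$ and all small $\alpha$,
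$$
201\leq K\leq k/(2\sqrt2),\qquad\Pr(k<|\xi|\leq5k/4)\geq\alpha/6.
$$
If $I_i=1$, then $Q^2\leq2V_i$ and $KQ\leq k\sqrt{V_i}/2$.
Therefore
$$
|C_i|\leq2k\sqrt{V_i}\,(1+I_j/4-I_i/2).
$$
Since $I_j\sqrt{V_i}\leq I_j\sqrt{V_j}$, the total length never exceeds that of the $t$ intervals.
Since $I_i$ increases in $r_i$ and decreases in $r_j$, we have $\E[r_jI_i]\leq\E r_i\,\E I_i\leq\E[r_iI_i]$, which gives $\Delta L_1+\Delta L_2<0$.
The stated bound on $\E|C_i|$ is $2K(\E Q^2)^{1/2}$.

For the coverage, we may assume $\si_1=1$, $\si_2=\si\leq1$ and $\mu=\theta_1-\theta_2\geq0$.
Put $\lambda^2=1+\si^2$ and $x=X_1-X_2=\mu+Z_1-\si Z_2$.
If $|X_i-\theta_i|>KQ$ for some $i$, then the event $F=\{Z_1^2+Z_2^2>K^2(r_1^2+x^2)\}$ occurs.
Hence
\begin{equation}\label{union}
\Delta P_1+\Delta P_2\geq\Pr(k<|\xi|\leq5k/4,\ I_1=1)-2\Pr(F).
\end{equation}

Rotate $(Z_1,Z_2)$ to $(Y_1,Y_2)$ so that $x=\mu+\lambda Y_1$.
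As $|Y_1|\leq\mu+|x|$, on $F$ we have
$$
(r_1^2+x^2)^{1/2}\leq\varrho:=(\mu+|Y_2|)/(K-1).
$$
The left side is distributed as the norm of an $n$-dimensional normal vector independent of $Y_2$.
On the ball of radius $\varrho$, the density of this vector is at most $\exp\{-\mu^2/(2\lambda^2)+\mu\varrho\}$.
Since $\mu\varrho\leq\mu^2/100+Y_2^2/200$, integration over $Y_2$ gives
\begin{equation}\label{loss}
\Pr(F)\leq CK^{-n}(1+\mu)^n\exp\Big\{-\frac{\mu^2}{2\lambda^2}+\frac{\mu^2}{100}\Big\}.
\end{equation}

Next condition on $|\xi|=u\geq k$.
Then $r_2=|Z_2|/u$, and $Z_2$ has density at least $c|z|^{n-1}\exp\{-(1+u^{-2})z^2/2\}$.
Put $y=\mu/(1+\lambda^2)$ and consider the event
$$
-y\leq Z_1\leq-y+1,\qquad\si y+1\leq Z_2\leq\si y+2,\qquad r_1\geq(1+1/k)y+4.
$$
On it, $|x|\leq y+2$ and $r_2\leq y/k+2$, so that $r_1\geq|x|+\si r_2$ and $I_1=1$.
Multiplying the three probabilities and using $k\geq100$, we get
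$$
\Pr\big(I_1=1\,\big|\,|\xi|=u\big)\geq\Pi:=c\exp\Big\{-\frac{\mu^2}{2(1+\lambda^2)}-\frac{\mu^2}{100}-C\mu\Big\}.
$$
For $1\leq\lambda^2\leq2$, we have $1/(2\lambda^2)-1/\{2(1+\lambda^2)\}\geq1/12>2/100$.
Hence (\ref{loss}) implies $\Pr(F)\leq C_*K^{-n}\Pi$, with $C_*$ depending only on $n$.
Take $c_n=(13C_*)^{1/n}$.
Then the right side of (\ref{union}) is at least $\alpha\Pi(1/6-2/13)>0$, which proves part (a).

For part (b), each interval fails to cover with probability at most $2\alpha$ at every parameter value.
Fix a parameter value, and change the origin and unit in area $i$ so that $(\theta_i,\si_i)=(0,1)$.
The event $\{V_i+X_i^2\leq2n\}$ has probability at least $1/2$.
For $|u|\geq1$, the likelihood ratio of $(\theta_i,\si_i)=(0,1)$ to $(u,|u|)$ is, on this event, at most
$$
|u|^n\exp\Big\{\frac{(X_i-u)^2+V_i}{2u^2}\Big\}\leq e^{2n+1}|u|^n.
$$
Therefore $\Pr(u\in C_i)\geq1/2-2\alpha e^{2n+1}|u|^n\geq1/4$ whenever $1\leq|u|\leq(8e^{2n+1}\alpha)^{-1/n}$.
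Integrating over $u$ proves part (b). \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem{AKP} Armstrong, T.B., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. {\it Econometrica}, {\bf 90}, 2567--2602.

\bibitem{Be} Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. {\it Ann. Statist.}, {\bf 8}, 545--571.

\bibitem{Bl} Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.}, {\bf 22}, 22--42.

\bibitem{B66} Brown, L.D. (1966). On the admissibility of invariant estimators of one or more location parameters. {\it Ann. Math. Statist.}, {\bf 37}, 1087--1136.

\bibitem{B67} Brown, L.D. (1967). The conditional level of Student's $t$ test. {\it Ann. Math. Statist.}, {\bf 38}, 1068--1071.

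\bibitem{BF} Buehler, R.J. and Feddersen, A.P. (1963). Note on a conditional property of Student's $t$. {\it Ann. Math. Statist.}, {\bf 34}, 1098--1100.

\bibitem{DMRS} Dass, S.C., Maiti, T., Ren, H. and Sinha, S. (2012). Confidence interval estimation of small area parameters shrinking both means and variances. {\it Survey Methodology}, {\bf 38}, 173--187.

\bibitem{FH} Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, {\bf 74}, 269--277.

\bibitem{HQZ} Hwang, J.T.G., Qiu, J. and Zhao, Z. (2009). Empirical Bayes confidence intervals shrinking both means and variances. {\it J. Roy. Statist. Soc. B}, {\bf 71}, 265--285.

\bibitem{IS} Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. {\it Ann. Statist.}, {\bf 53}, 1--36.

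\bibitem{J67} Joshi, V.M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. {\it Ann. Math. Statist.}, {\bf 38}, 1868--1875.

\bibitem{J69} Joshi, V.M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. {\it Ann. Math. Statist.}, {\bf 40}, 1042--1067.

\bibitem{KGL} Kabaila, P., Giri, K. and Leeb, H. (2010). Admissibility of the usual confidence interval in linear regression. {\it Electron. J. Statist.}, {\bf 4}, 300--312.

\bibitem{KS} Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

\bibitem{LK} Leeb, H. and Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. {\it J. Roy. Statist. Soc. B}, {\bf 79}, 801--813. arXiv:1809.07541.

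\bibitem{LS} Lehmann, E.L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. {\it Ann. Math. Statist.}, {\bf 19}, 495--516.

\bibitem{Mo} Morris, C.N. (1983). Parametric empirical Bayes inference: theory and applications. {\it J. Amer. Statist. Assoc.}, {\bf 78}, 47--55.

\bibitem{Po} P\'olya, G. (1949). Remarks on computing the probability integral in one and two dimensions. {\it Proc. Berkeley Symp. Math. Statist. Probab.}, 63--78.

\bibitem{Pr} Pratt, J.W. (1961). Length of confidence intervals. {\it J. Amer. Statist. Assoc.}, {\bf 56}, 549--567.

\bibitem{S56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 197--206.

\bibitem{S64} Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. {\it Ann. Inst. Statist. Math.}, {\bf 16}, 155--160.

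\bibitem{STK} Sugasawa, S., Tamae, H. and Kubokawa, T. (2017). Bayesian estimators for small area models shrinking both means and variances. {\it Scand. J. Statist.}, {\bf 44}, 150--167. arXiv:1507.05179.

\bibitem{YC} You, Y. and Chapman, B. (2006). Small area estimation using area level models and estimated sampling variances. {\it Survey Methodology}, {\bf 32}, 97--103.

\bibitem{YH} Yu, C. and Hoff, P.D. (2018). Adaptive multigroup confidence intervals with constant coverage. {\it Biometrika}, {\bf 105}, 319--335.

\bibitem{ZS} Zhao, Z. and Sugasawa, S. (2026). Nonparametric $f$-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.

\end{thebibliography}

\end{document}
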